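\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[left=2.5cm,right=2.5cm,top=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Ent}{H}

\begin{document}

\title{A short proof of the Fourier--Toeplitz\\ upper bound for \(q\)-ary \(B_2\) codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Della Fiore proved that, for every \(q\ge2\), the asymptotic rate of \(q\)-ary \(B_2\) codes is at most \(\rho_q=h_q^{\mathrm F}/(\log q+h_q^{\mathrm F})\), where \(h_q^{\mathrm F}\) is a maximum entropy under a Fourier positivity constraint. We give a shorter, self-contained proof. We draw a uniform codeword, resample its suffix, and note that the resulting change, unless it is zero, identifies the codeword. This replaces the count of pairs of codewords, its Cauchy--Schwarz estimate and the decomposition of the joint entropy in the known proof. The prefix length is fixed in advance, and the argument ends with the explicit bound \(\max\{n,q\}\,q^{\lceil\rho_q n\rceil}\) on the size of a \(q\)-ary \(B_2\) code of length \(n\).
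\end{abstract}

\section{Introduction}

Fix an integer \(q\ge2\) and write \([0,q-1]\) for the alphabet \(\{0,\dots,q-1\}\). A \(q\)-ary code of length \(n\ge1\) is a nonempty set \(C_n\subseteq[0,q-1]^n\). Throughout, \(\log\) means \(\log_2\), and \(\Ent\) is the Shannon entropy in bits.

\begin{definition}
We call \(C_n\) a \(B_2\) code if, for codewords \(a,b,c,d\) that need not be distinct, the equation \(a+b=c+d\) in \(\mathbb Z^n\) implies \(\{a,b\}=\{c,d\}\).
\end{definition}

The asymptotic rate of \(q\)-ary \(B_2\) codes is
\[
R_b=\limsup_{n\to\infty}\frac1n\log_q\max|C_n|,
\]
with the maximum taken over all such codes of length \(n\). For \(q=2\), Lindstr\"om \cite{Lindstrom} proved \(R_b\le0.6\) by splitting codewords into prefixes and suffixes, and Cohen, Litsyn, and Z\'emor \cite{CohenLitsynZemor} lowered this to \(0.5753\). Larger alphabets are treated in \cite{Lindstrom,GuFanMiao,Wang}. Della Fiore and Dalai \cite{DellaFioreDalai} simplified the prefix--suffix method by expressing it in terms of entropy, and Sima et al.\ \cite{Sima} adapted their argument to binary codes of constant weight.

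Della Fiore \cite{DellaFiore} sharpened the one-coordinate estimate in that argument, using the fact that the difference of two i.i.d.\ symbols has a nonnegative characteristic function. The main result \cite[Theorem~4.3]{DellaFiore} is
\begin{equation}
R_b\le\rho_q:=\frac{h_q^{\mathrm F}}{\log q+h_q^{\mathrm F}},
\label{eq:main}
\end{equation}
where \(h_q^{\mathrm F}\) is the constant of Definition~\ref{def:hF} below. According to the computations reported there, \eqref{eq:main} improves on the earlier bounds for \(9\le q\le13\). The same paper contains a separate theorem on binary constant-weight codes, which we do not consider.

The proof in \cite{DellaFiore}, which follows \cite{DellaFioreDalai}, is the simplest earlier proof of \eqref{eq:main} known to us. It estimates, from above and from below, the number of \emph{pairs} of codewords with a common prefix. We show that this count can be dispensed with. If \(X\) is uniform on a \(B_2\) code of size \(M\) and \(Y\) is a second random codeword, however correlated with \(X\), then each nonzero value of \(X-Y\) has probability at most \(1/M\). Taking for \(Y\) a uniform codeword with the same first \(m\) symbols as \(X\), we get at once
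\begin{equation}
\Bigl(1-\frac{q^m}{M}\Bigr)\log M\le\Ent(X-Y)\le(n-m)\,h_q^{\mathrm F},
\label{eq:chain}
\end{equation}
and the choice \(m=\lceil\rho_qn\rceil\) gives \eqref{eq:main}.

The use of a common prefix is due to Lindstr\"om, and the right-hand inequality in \eqref{eq:chain} is obtained as in \cite{DellaFioreDalai,DellaFiore}. Conditionally independent copies are a standard device in entropy arguments; see, e.g., \cite{Tao}. Under the name of posterior sampling, Alrabiah and Guruswami \cite{AlrabiahGuruswami} use them to bound codes of given minimum distance, and they recover the Plotkin bound from the erasure channel. Our contribution is the direct derivation of the left-hand inequality in \eqref{eq:chain}, and the observation that it suffices for \eqref{eq:main}.

Section~\ref{sec:entropy} defines \(h_q^{\mathrm F}\) and bounds the entropy of one coordinate. Section~\ref{sec:B2} proves \eqref{eq:chain} and \eqref{eq:main}, and Section~\ref{sec:comparison} compares the argument with the known one. The only entropy inequality we quote is subadditivity, \(\Ent(Z_1,\dots,Z_n)\le\sum_j\Ent(Z_j)\) \cite{CoverThomas}.

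\section{Entropy of the difference distribution}
\label{sec:entropy}

\subsection{The Fourier constraint}

\begin{definition}[\cite{DellaFiore}]
\label{def:hF}
Let \(h_q^{\mathrm F}\) be the largest entropy of a probability mass function (pmf) \(r=(r_k)_{|k|\le q-1}\) such that
\begin{equation}
r_{-k}=r_k,\qquad r_0\ge\frac1q,\qquad
R(\theta):=\sum_k r_ke^{ik\theta}\ge0\quad\text{for all real }\theta.
\label{eq:constraints}
\end{equation}
\end{definition}

\begin{lemma}
\label{lem:local}
Let \(A,B\) be random variables in \([0,q-1]\) that are conditionally i.i.d.\ given a discrete random variable \(U\). Then \(\Ent(A-B)\le h_q^{\mathrm F}\).
\end{lemma}

\begin{IEEEproof}
The pmf \(r\) of \(A-B\) is symmetric, since \((A,B)\) and \((B,A)\) have the same law. With \(p_a=\mathbb P(A=a\mid U)\), we have
\[
r_0=\mathbb E\sum_{a=0}^{q-1}p_a^2
=\frac1q+\mathbb E\sum_{a=0}^{q-1}\Bigl(p_a-\frac1q\Bigr)^2,
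\qquad
R(\theta)=\mathbb E\,\Bigl|\sum_{a=0}^{q-1}p_ae^{ia\theta}\Bigr|^2 .
\]
So \(r\) satisfies \eqref{eq:constraints}.
\end{IEEEproof}

\subsection{The Toeplitz form of the constant}

The theorem in \cite{DellaFiore} also describes \(h_q^{\mathrm F}\) through Toeplitz matrices. This classical equivalence \cite{GrenanderSzego} plays no part in bounding the code, and we prove it only to cover the full statement. Extend \(r\) by zero and put \(T^{(N)}(r)=(r_{j-l})_{0\le j,l<N}\). Define \(h_q^{\mathrm{SDP}}\) as in Definition~\ref{def:hF}, with the condition \(R\ge0\) replaced by \(T^{(N)}(r)\succeq0\) for all \(N\ge1\).

\begin{proposition}
\label{prop:toeplitz}
The constants \(h_q^{\mathrm F}\) and \(h_q^{\mathrm{SDP}}\) coincide.
\end{proposition}

\begin{IEEEproof}
If \(R\ge0\), then for every \(v\in\mathbb C^N\),
\[
v^*T^{(N)}(r)v=\frac1{2\pi}\int_0^{2\pi}R(\theta)\Bigl|\sum_l v_le^{il\theta}\Bigr|^2d\theta\ge0 .
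\]
Conversely, suppose that all these matrices are positive semidefinite. For \(N\ge q\) and \(v_l=e^{-il\theta}\),
\[
0\le\frac1N\,v^*T^{(N)}(r)v=\sum_k\Bigl(1-\frac{|k|}N\Bigr)r_ke^{ik\theta},
\]
and the right-hand side tends to \(R(\theta)\) as \(N\to\infty\).
\end{IEEEproof}

\section{The upper bound for \(B_2\) codes}
\label{sec:B2}

Consider a \(B_2\) code \(C_n\subseteq[0,q-1]^n\) of size \(M\), and an integer \(0\le m\le n\). Draw \(X\) uniformly from \(C_n\), and let \(U\) be its prefix of length \(m\). Given \(X\), draw \(Y\) uniformly from the codewords with prefix \(U\), including \(X\) itself. Put \(Z=X-Y\in\mathbb Z^n\).

\begin{lemma}
\label{lem:chain}
We have
\[
\Bigl(1-\frac{q^m}{M}\Bigr)\log M\le\Ent(Z)\le(n-m)\,h_q^{\mathrm F}.
\]
\end{lemma}

\begin{IEEEproof}
The first \(m\) coordinates of \(Z\) vanish. Since \(X\) and \(Y\) are conditionally i.i.d.\ given \(U\), each other coordinate has entropy at most \(h_q^{\mathrm F}\) by Lemma~\ref{lem:local}. Subadditivity gives the upper bound.

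If codewords satisfy \(x-y=x'-y'\ne0\), then \(x+y'=x'+y\) and \(x\ne y\), so the \(B_2\) property forces \(x=x'\). Thus a nonzero value of \(Z\) determines \(X\), and \(\mathbb P(Z=z)\le1/M\) for every \(z\ne0\). A prefix shared by exactly \(s\ge1\) codewords contributes \((s/M)(1/s)=1/M\) to \(\mathbb P(Z=0)\), so \(\mathbb P(Z=0)\le q^m/M\). Summing over the nonzero values of \(Z\), we find
\[
\Ent(Z)\ge\sum_{z\ne0}\mathbb P(Z=z)\log\frac1{\mathbb P(Z=z)}
\ge\mathbb P(Z\ne0)\log M
\ge\Bigl(1-\frac{q^m}{M}\Bigr)\log M .
\]
\end{IEEEproof}

Now take \(m=\lceil\rho_qn\rceil\), which is allowed because \(0\le\rho_q<1\). The inequality \(m\ge\rho_qn\) is equivalent to \((n-m)h_q^{\mathrm F}\le m\log q\). Since \(\log_qM\le n\), Lemma~\ref{lem:chain} gives
\[
\log_qM\le m+\frac{nq^m}{M}.
\]
Hence either \(M\le nq^m\) or \(\log_qM<m+1\). Together with Proposition~\ref{prop:toeplitz}, this proves \eqref{eq:main} in the following explicit form.

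\begin{theorem}
\label{thm:main}
For all integers \(q\ge2\) and \(n\ge1\), every \(q\)-ary \(B_2\) code of length \(n\) satisfies
\[
|C_n|\le\max\{n,q\}\,q^{\lceil\rho_qn\rceil}.
\]
In particular,
\[
R_b\le\rho_q=\frac{h_q^{\mathrm F}}{\log q+h_q^{\mathrm F}}
=\frac{h_q^{\mathrm{SDP}}}{\log q+h_q^{\mathrm{SDP}}}.
\]
\end{theorem}

\section{Comparison with the known proof}
\label{sec:comparison}

Let \(M_u\) be the number of codewords with prefix \(u\). In \cite{DellaFioreDalai,DellaFiore}, the pair \((X,Y)\) is uniform over the \(S=\sum_uM_u^2\) ordered pairs with a common prefix, so its marginals are in general not uniform. Besides the distinctness of differences and the upper bound on \(\Ent(Z)\), which we have kept, that proof needs three steps.
\begin{enumerate}
\item The joint entropy is decomposed as
\[
\log S=\Ent(X,Y)=\Ent(Z)+\mathbb P(Z=0)\Ent(X,Y\mid Z=0),
\]
and the conditional entropy is evaluated.
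\item The Cauchy--Schwarz bound \(S\ge M^2/q^m\) is applied twice, first to control \(\mathbb P(Z=0)\) and then to pass from \(S\) back to \(M\).
\item The prefix length is tuned to the code, as \(m=\lfloor\log_q(2M)-\log_q\log M\rfloor\), and the resulting implicit inequality for \(M\) is solved asymptotically.
\end{enumerate}

None of these steps occurs in Section~\ref{sec:B2}. Because \(X\) is uniform, the code size enters directly through the probabilities of \(Z\), and \(\mathbb P(Z=0)\) is exactly the number of occurring prefixes divided by \(M\). The class sizes cancel, and no entropy of the pair \((X,Y)\) is needed. The final case distinction at \(M=nq^m\) is similar to one in \cite[Lemma~2]{Sima}.

The first two steps yield
\[
\log\frac{M}{q^m}+\Bigl(1-\frac{q^m}{M}\Bigr)\log M\le(n-m)\,h_q^{\mathrm F},
\]
so their whole gain over \eqref{eq:chain} is the term \(\log(M/q^m)\). For the prefix length of the third step, this term is \(\log\log M+O(1)\). This explains why removing the pair count costs nothing in the rate.

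Finally, \(t/(\log q+t)\) increases with \(t\ge0\), so any upper estimate of \(h_q^{\mathrm F}\) may be inserted in Theorem~\ref{thm:main}. The numerical bounds that \cite{DellaFiore} derives from truncated Toeplitz programs therefore carry over unchanged.

\end{document}
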